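\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\hCov}{\mathrm{hCov}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\on}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{\bf Latent Position Random Graph Covariance\\ at Every Embedding Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

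\begin{abstract}
The graph covariance of Wen, Wang and Zhu measures the dependence between two latent position random graphs on $n$ nodes, and is estimated from $d$-dimensional spectral embeddings. Existing guarantees restrict $d$ in a way that depends on the unknown kernels. We show that, for graphs that are independent given their latent positions, the same estimator is consistent for all positive definite kernels if and only if $d\to\infty$. Even $d=n$ is allowed. If the kernel eigenvalues are at most $j^{-\alpha}$ with $\alpha>1$, the worst-case error has exact order $d^{-\alpha}+n^{-1/2}$ for every $1\le d\le n$. Under arbitrary conditional dependence between the graphs, the exact order is $d^{-\alpha}+n^{-1/2}+d/n$. We also prove asymptotic normality, identify a bias that appears when $d$ is proportional to $n$, and extend the error bounds to sparse graphs.
\end{abstract}

\section{Introduction}

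Two networks are often recorded on one set of nodes, such as the structural and functional connections among the same brain regions. In a latent position model (Hoff et al., 2002), each node has an unobserved position in each network, and a kernel turns pairs of positions into edge probabilities. Dependence between the networks then means dependence between the two positions of a node. It is usually assessed by embedding each graph in $\mathbb R^d$ and comparing the embeddings (Lee et al., 2019), so the analyst has to choose $d$.

Wen, Wang and Zhu (2023) defined the graph covariance as the Hilbert--Schmidt independence criterion (HSIC; Gretton et al., 2005) of the latent positions, taken with the kernels that generate the graphs. Building on Tang et al. (2013), they estimated it from adjacency spectral embeddings. Their Theorem~1 asserts consistency, without a rate, when the kernel eigenvalues are simple and decay polynomially or exponentially. For decay $j^{-\alpha}$ it requires $n^{1/\alpha^2}\le d\le cn/\log n$. Wen and Szab\'o (2026) extended the measure to two or more graphs. They obtained the rate $n^{-1/3}$, up to logarithms, for a related spectral estimator, and tuned $d$ to the eigenvalue decay.

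An upper limit on $d$ seems natural, because the embedding itself deteriorates when $d$ is too large. Fishkind et al. (2013) and Taing and Levin (2026) study overestimated dimensions in low-rank models. Bounds for singular value thresholding (Chatterjee, 2015; Xu, 2018) need no eigengap, but they charge $1/n$ in mean squared error for each retained dimension. When $d$ is proportional to $n$, the estimated kernel matrices are in general inconsistent, and no argument based on their accuracy can succeed.

We show that the sample graph covariance remains accurate in that range. The estimator is left unchanged, and our contributions are the following.
\begin{itemize}
\item For conditionally independent graphs, we prove consistency whenever $d\to\infty$, with no assumption on the eigenvalues and no upper limit on $d$. The bound holds simultaneously over $d$, so the dimension may be chosen from the data.
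\item Under polynomial decay, we determine the worst-case error up to constants for every $d$, both with and without conditional independence. With it, every $d$ between $n^{1/(2\alpha)}$ and $n$ attains the optimal rate $n^{-1/2}$.
\item We give a first-order expansion that is uniform in $d$. It shows when the estimator has the same normal limit as HSIC computed from the unobserved positions.
\end{itemize}

The main step is a bound on the overlap between the off-diagonal parts of spectral projections of two independent random matrices. The smallness of such overlaps is an instance of asymptotic freeness over the diagonal (Shlyakhtenko, 1996; Au et al., 2021); see Bigot and Male (2021) for quantitative resolvent estimates. We need a bound for a sharp, random spectral cutoff and for edge variances that may vanish. The local laws of Ajanki et al. (2017) assume more about the variances than our model provides. We instead adapt a Perron--Frobenius argument of Ajanki et al. (2019), which needs no lower bound on the variances.

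Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} defines the estimator and states the main results. Section~\ref{sec:ext} treats the graph correlation and sparse graphs, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material.

\section{Dependence between Random Graphs}\label{sec:model}

\subsection{Hilbert--Schmidt Independence Criterion}

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\ip MN=\sum_{i,j}M_{ij}\overline{N_{ij}}$. We write $\dg M$ for the diagonal part of $M$ and $\off M=M-\dg M$. Throughout, $n\ge4$, and $c,C$ are positive constants that may change from line to line.

The U-centered version $\widetilde M$ of a symmetric matrix $M$ (Sz\'ekely and Rizzo, 2014) has zero diagonal and entries
\[
\widetilde M_{ij}=M_{ij}-\frac{(M\one)_i+(M\one)_j}{n-2}+\frac{\one^\top M\one}{(n-1)(n-2)},\qquad i\ne j .
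\]
Let $\cU M$ denote the U-centered version of $\off M$.

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(x,y)$, which has marginal laws $F_X$ and $F_Y$. Consider kernels $K(x,x')=\ip{\Phi(x)}{\Phi(x')}$ and $L(y,y')=\ip{\Psi(y)}{\Psi(y')}$, where $\Phi$ and $\Psi$ are measurable maps into $\ell^2$. Every continuous positive definite kernel on a separable metric space has this form. Let $K^\circ$ and $L^\circ$ be the kernels of the centered features $\Phi^\circ=\Phi-\E\Phi(x)$ and $\Psi^\circ=\Psi-\E\Psi(y)$. HSIC is $\E\{K^\circ(x_1,x_2)L^\circ(y_1,y_2)\}$. In terms of the Gram matrices $\mathbf K$ and $\mathbf L$, its unbiased estimator is
\[
\hCov_n=\frac{\ip{\cU\mathbf K}{\cU\mathbf L}}{n(n-3)} .
\]

\subsection{Random Graph Covariance}

We observe only the adjacency matrices $A$ and $B$ of two simple undirected graphs $G_1$ and $G_2$. The first assumption below is in force throughout. The second is invoked when needed.

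\begin{assumption}\label{as:model}
The kernels take values in $[0,1]$. Given all latent positions, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $K(x_i,x_j)$, and the entries $B_{ij}$, $i<j$, are independent Bernoulli variables with means $L(y_i,y_j)$.
\end{assumption}

\begin{assumption}\label{as:ci}
Given all latent positions, $A$ and $B$ are independent.
\end{assumption}

Assumption~\ref{as:ci} says that the latent positions account for all dependence between the graphs. It places no restriction on the joint law of $(x,y)$. Wen, Wang and Zhu (2023) do not specify the conditional joint law of $(A,B)$, so we give results both with and without it. Their population graph covariance is
\[
\gCov=\gCov(G_1,G_2)=\E\{K^\circ(x_1,x_2)L^\circ(y_1,y_2)\}.
\]

\section{Sample Graph Covariance}\label{sec:main}

\subsection{Truncation of Feature Maps}

Let $T_K$ and $T_L$ be the integral operators of the kernels on $L^2(F_X)$ and $L^2(F_Y)$. Their nonincreasing eigenvalues $\lambda_j(K)$ and $\lambda_j(L)$ may be repeated or zero. We measure the cost of keeping $d$ features by
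\[
\tau(d)=\frac1d\sum_{j>d/2}\{\lambda_j(K)+\lambda_j(L)\}.
\]
Both operators have trace at most one, so $\tau(d)\le2/d$ always. Eigenvalues of order $j^{-\alpha}$ with $\alpha>1$ give $\tau(d)=O(d^{-\alpha})$. Exponentially decaying eigenvalues give an exponentially decaying $\tau$.

\subsection{Definition}

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$, ordered so that the absolute eigenvalues satisfy $s_1\ge\dots\ge s_n$. Ties are resolved by any fixed rule that depends only on the matrix. The rank-$d$ truncation of $(A^\top A)^{1/2}$ is $\hat K=\sum_{j\le d}s_ju_ju_j^\top$, and $\hat L$ is obtained from $B$ in the same way. With $\widetilde K$ and $\widetilde L$ the U-centered versions of $\hat K$ and $\hat L$, the estimator of Wen, Wang and Zhu (2023) is
\[
\gCov_{n,d}=\frac{\ip{\widetilde K}{\widetilde L}}{n(n-3)} .
\]

\subsection{Main Results}

\begin{theorem}\label{thm:main}
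There is an absolute constant $C$ such that the following hold for all $1\le d_0\le d_1\le n$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:ci},
\[
\E\max_{d_0\le d\le n}|\gCov_{n,d}-\gCov|\le C\{\tau(d_0)+n^{-1/2}+r_n\},
\]
where $r_n=(\log n)^{12}\min_{k\ge1}\{k/n+\tau(k)\}$.
\item[(ii)] For any conditional joint law of $(A,B)$,
\[
\E\max_{d_0\le d\le d_1}|\gCov_{n,d}-\gCov|\le C\{\tau(d_0)+n^{-1/2}+d_1/n\}.
\]
\end{itemize}
\end{theorem}

For all kernels, $r_n\le C(\log n)^{12}n^{-1/2}$. Part (i) therefore gives consistency, uniformly over kernels and latent distributions, as soon as $d\to\infty$. Under either decay condition of Wen, Wang and Zhu (2023) we have $r_n=o(n^{-1/2})$; for decay $j^{-\alpha}$, take $k\asymp n^{1/(\alpha+1)}$.

Part (ii) gives consistency when $d\to\infty$ and $d=o(n)$, which contains the range stated in their Theorem~1. It also shows that $d\asymp\sqrt n$ yields the rate $n^{-1/2}$ for all kernels.

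\begin{remark}
The proof in Wen, Wang and Zhu (2023) uses a perturbation bound of order $(\lambda_d-\lambda_{d+1})^{-2}(d\log n/n)^{1/2}$. Since $\lambda_d\le1/d$, this bound does not vanish over their whole range of $d$. Our proofs do not use their theorem or any eigengap.
\end{remark}

The next theorem shows that the dependence on $d$ is exact. Let $\mathcal P_\alpha$ be the set of models satisfying Assumption~\ref{as:model} with $\lambda_j(K),\lambda_j(L)\le j^{-\alpha}$ for all $j$. Let $\mathcal P_\alpha^{\rm ci}$ be the subset satisfying Assumption~\ref{as:ci}.

\begin{theorem}\label{thm:exact}
Let $\alpha>1$. For all sufficiently large $n$ and all $1\le d\le n$,
\begin{align*}
\sup_{\mathcal P_\alpha^{\rm ci}}\E|\gCov_{n,d}-\gCov|&\asymp d^{-\alpha}+n^{-1/2},\\
\sup_{\mathcal P_\alpha}\E|\gCov_{n,d}-\gCov|&\asymp d^{-\alpha}+n^{-1/2}+d/n,
\end{align*}
with constants depending only on $\alpha$. Every estimator has worst-case error at least $cn^{-1/2}$ on $\mathcal P_\alpha^{\rm ci}$. Moreover, $\gCov_{n,d_n}$ is consistent in every fixed model satisfying Assumptions~\ref{as:model} and~\ref{as:ci} if and only if $d_n\to\infty$.
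\end{theorem}

Under Assumption~\ref{as:ci}, a very large dimension does not affect the rate, but it can shift the limit law. Put $m_L(x)=\|\E\{\Psi^\circ(y)\mid x\}\|^2$, $m_K(y)=\|\E\{\Phi^\circ(x)\mid y\}\|^2$, and
\[
b_n(d)=n^{-3/2}\sum_{i=1}^n\{\hat K_{ii}\,m_L(x_i)+\hat L_{ii}\,m_K(y_i)\}\ge0 .
\]
We now require $T_K$ and $T_L$ to be injective. This holds for universal kernels, whose reproducing kernel Hilbert spaces are dense in $L^2$.

\begin{theorem}\label{thm:clt}
Fix the kernels and the law of $(x,y)$, with $T_K$ and $T_L$ injective. Let $d_0\le d_1$ depend on $n$, with $\tau(d_0)=O(n^{-1/2})$. Suppose that either
\begin{itemize}
\item[(a)] Assumption~\ref{as:ci} holds, $r_n=o(n^{-1/2})$ and $d_1=n$; or
\item[(b)] $d_1=o(\sqrt n)$.
\end{itemize}
Then
\begin{equation}\label{eq:expansion}
\max_{d_0\le d\le d_1}\big|\sqrt n\,(\gCov_{n,d}-\hCov_n)+b_n(d)\big|\to0\quad\text{in probability}.
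\end{equation}
If $d_0\le d\le d_1$ and $d=o(n)$, then $b_n(d)\to0$ in probability and
\[
\sqrt n\,(\gCov_{n,d}-\gCov)\Rightarrow N\big(0,\,4\Var h(x,y)\big),
\]
where $h(x_1,y_1)=\E\{K^\circ(x_1,x_2)L^\circ(y_1,y_2)\mid x_1,y_1\}$. The condition $d=o(n)$ cannot be dropped: in some model satisfying (a), $b_n(d)\ge cd/n$ for all $d$ with probability tending to one.
\end{theorem}

For example, under Assumption~\ref{as:ci}, with universal kernels and decay $j^{-\alpha}$, every dimension with $n^{1/(2\alpha)}\le d=o(n)$ is equivalent to first order to computing HSIC from the latent positions themselves.

\section{Extensions}\label{sec:ext}

\subsection{Extension to the Graph Correlation}

The graph correlation is $\mathrm{gCor}=\gCov(G_1,G_2)/\{\gCov(G_1,G_1)\gCov(G_2,G_2)\}^{1/2}$. Define $\mathrm{gCor}_{n,d}$ and $\mathrm{hCor}_n$ from the sample quantities in the same way. The denominator pairs a graph with itself, so Assumption~\ref{as:ci} does not apply to it. Applying Theorems~\ref{thm:main}(ii) and~\ref{thm:clt}(b) to each of the three covariances gives the following.

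\begin{corollary}
Fix the kernels and the law of $(x,y)$, and suppose the denominator of $\mathrm{gCor}$ is positive. If $d\to\infty$ and $d=o(n)$, then $\mathrm{gCor}_{n,d}\to\mathrm{gCor}$ in probability. If $T_K$ and $T_L$ are injective, $\tau(d)=O(n^{-1/2})$ and $d=o(\sqrt n)$, then $\mathrm{gCor}_{n,d}=\mathrm{hCor}_n+o_P(n^{-1/2})$.
\end{corollary}

The sample denominator is unchanged when the rows of an embedding are permuted. Hence the permutation test of Wen, Wang and Zhu (2023) depends on the numerator alone.

\subsection{Extension to Sparse Random Graphs}

Multiply the edge probabilities in Assumption~\ref{as:model} by $\rho\in[1/n,1]$. Put $\Delta=n\rho$ and $\delta=(\Delta+\log n)^{1/2}/\Delta$.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C$ such that, for all $1\le d_0\le d_1\le n$,
\[
\E\max_{d_0\le d\le d_1}|\rho^{-2}\gCov_{n,d}-\gCov|\le C\{\tau(d_0)+\delta+d_1\delta^2\}.
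\]
Under Assumption~\ref{as:ci}, the term $d_1\delta^2$ may be replaced by
\[
(\log n)^{12}\Big[\frac n{\Delta^2}+\min_{k\ge1}\{k\delta^2+\tau(k)\}\Big].
\]
Conversely, there are $c>0$ and a rule for resolving ties such that, for all large $n$ and every $\rho$, some model satisfying Assumption~\ref{as:ci} has
\[
\E\max_{cn\le d\le n}|\rho^{-2}\gCov_{n,d}-\gCov|\ge cn/\Delta^2 .
\]
\end{theorem}

Thus no upper limit on $d$ is needed when $\Delta/\{\sqrt n(\log n)^6\}\to\infty$. For a statement that is uniform over kernels and allows any resolution of ties, this threshold is sharp up to the logarithmic factor. At any sparsity, the estimator is consistent when $d\to\infty$ and $d\delta^2\to0$.

\section{Discussion}\label{sec:disc}

For dense, conditionally independent graphs, too few dimensions slow the convergence of the sample graph covariance, whereas too many do not. Three questions remain. We do not know whether the logarithmic factor in $r_n$ is needed for kernels with very slow eigenvalue decay. The lower bound in Theorem~\ref{thm:sparse} uses kernels that change with $n$ and a rule for ties that looks at node labels, so degrees below $\sqrt n$ may suffice under further conditions. Finally, our argument is bilinear, and it does not cover the measures for three or more graphs of Wen and Szab\'o (2026).

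\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{sec:external} states the published results that we use, and Section~\ref{sec:internal} contains the proofs. We work with general $\rho$; Theorems~\ref{thm:main}--\ref{thm:clt} have $\rho=1$. Put $P=\rho\mathbf K$ and $Q=\rho\mathbf L$, \emph{diagonals included}. These matrices are positive semidefinite with trace at most $\Delta$. We set $\lambda_j(P)=\lambda_j(Q)=0$ for $j>n$.

\section{External Results}\label{sec:external}

\begin{lemma}[Lei and Rinaldo, 2015, Theorem 5.2]\label{lem:LR}
Let $\sigma=C(\Delta+\log n)^{1/2}$ for a large absolute constant $C$. The event $\Omega=\{\|A-P\|\le\sigma,\ \|B-Q\|\le\sigma\}$ has probability at least $1-2n^{-3}$.
\end{lemma}

The cited theorem is applied conditionally on the positions. The diagonals of $P$ and $Q$ add at most one to the norms.

\begin{lemma}\label{lem:U}
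Let $\mathcal S$ be the space of real symmetric matrices with zero diagonal and zero row sums.
\begin{itemize}
\item[(i)] (Sz\'ekely and Rizzo, 2014.) On symmetric matrices, $\cU$ is the orthogonal projection onto $\mathcal S$. It annihilates every matrix with off-diagonal entries $a_i+a_j$.
\item[(ii)] (Song et al., 2012.) $\hCov_n$ is a U-statistic of order four with bounded kernel and mean $\gCov$. Its variance is at most $C/n$, and in a fixed model $\sqrt n(\hCov_n-\gCov)\Rightarrow N(0,4\Var h)$.
\item[(iii)] (Mantel, 1967.) If $M,N\in\mathcal S$ and $M^\pi$ is a uniformly random relabeling of $M$, then $\E\ip{M^\pi}{N}^2=2\|M\|_F^2\|N\|_F^2/\{n(n-3)\}$.
\end{itemize}
\end{lemma}

\begin{lemma}[See Burkholder, 1991, and Boucheron et al., 2013]\label{lem:ineq}
Let $r\ge2$.
\begin{itemize}
\item[(i)] Complex martingale differences $X_i$ satisfy $\|\sum X_i\|_{L^r}\le r\|(\sum|X_i|^2)^{1/2}\|_{L^r}$.
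\item[(ii)] (Dual form of Doob's inequality.) For a filtration $(\mathcal F_i)$ and variables $V_i\ge0$, $\|\sum\E(V_i\mid\mathcal F_i)\|_{L^{r/2}}\le(r/2)\|\sum V_i\|_{L^{r/2}}$.
\item[(iii)] For independent uniform signs, $\|\sum a_{ij}\epsilon_i\epsilon_j'\|_{L^r}\le Cr(\sum|a_{ij}|^2)^{1/2}$.
\item[(iv)] (Convex concentration.) If $w$ has independent entries in $[-1,1]$ and $M$ is fixed, then $\big\|\,\|Mw\|\,\big\|_{L^r}\le\E\|Mw\|+C\sqrt r\,\|M\|$.
\end{itemize}
\end{lemma}

\begin{lemma}[Schur complement and Ward identities]\label{lem:schur}
Let $H$ be real symmetric, $\eta=\im z>0$, and $R=(H-z)^{-1}$. Let $R^{(i)}$ be the resolvent of $H$ with row and column $i$ removed, padded with zeros. Let $h_i$ be column $i$ of $\off H$, and put $f_i=e_i-R^{(i)}h_i$. Then
\[
R_{ii}^{-1}=H_{ii}-z-h_i^\top R^{(i)}h_i,\qquad Re_i=R_{ii}f_i,\qquad R-R^{(i)}=R_{ii}f_if_i^\top,
\]
and $RR^*=R^*R=\eta^{-1}\im R$. In particular, $\|R-R^{(i)}\|_*=\|Re_i\|^2/|R_{ii}|\le1/\eta$.
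\end{lemma}

\section{Internal Results}\label{sec:internal}

\subsection{A norm that measures overlap}

\begin{lemma}\label{lem:mart}
Let $Z$ be a bounded complex function of independent variables $\xi_1,\dots,\xi_n$, and let $Z^{(i)}$ be a bounded function of $(\xi_j)_{j\ne i}$. For $r\ge2$,
\[
\|Z-\E Z\|_{L^r}\le Cr^{3/2}\Big\|\Big(\sum_i|Z-Z^{(i)}|^2\Big)^{1/2}\Big\|_{L^r}.
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote expectation given $\xi_1,\dots,\xi_i$. The $i$th martingale difference of $Z$ equals $(\E_i-\E_{i-1})(Z-Z^{(i)})$. Its squared modulus is at most $2(\E_i+\E_{i-1})|Z-Z^{(i)}|^2$. Apply Lemma~\ref{lem:ineq}(i) and (ii).
\end{proof}

Fix the even integer $p=2\lceil\log n\rceil$. In this subsection and the next, a prime denotes an independent copy. For a bounded random complex matrix $F$, define
\[
\on F=\|\ip F{F'}\|_{L^p}^{1/2}.
\]
This is the Frobenius norm when $F$ is deterministic. It can be much smaller than the Frobenius norm when $F$ points in a random direction.

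\begin{lemma}\label{lem:norm}
\begin{itemize}
\item[(i)] If $F$ and $N$ are independent, then $\|\ip FN\|_{L^p}\le\on F\,\on N$.
\item[(ii)] $\on\cdot$ satisfies the triangle inequality for sums and integrals. Moreover, $\on{\re F}$ and $\on{\im F}$ are at most $\on F$, and $\on F^2\le\big\|\,\|F\|_F^2\big\|_{L^p}$.
\item[(iii)] If $m$ is any random index with at most $n+1$ possible values, then $\on{F_m}\le C\max_a\on{F_a}$.
\item[(iv)] If $M,S$ are real symmetric and $-S\preceq M\preceq S$, then $\on{\off M}\le\on{\off S}+2\on{\dg S}$.
\item[(v)] Let $F$ be a function of independent $\xi_1,\dots,\xi_n$, let $F^{(i)}$ be a bounded function of $(\xi_j)_{j\neq i}$, and put $U_i=F-F^{(i)}$. Then
\[
\on{F-\E F}^2\le Cp^4\Big\|\Big(\sum_{i,j}|\ip{U_i}{U_j'}|^2\Big)^{1/2}\Big\|_{L^p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\mathcal T_F=\E(F^{\otimes p/2}\otimes\bar F^{\otimes p/2})$. Then $\E|\ip FN|^p=\ip{\mathcal T_F}{\mathcal T_N}$ and $\|\mathcal T_F\|=\on F^p$. Apply the Cauchy--Schwarz inequality.

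(ii) For the triangle inequality, expand the inner product bilinearly and use Minkowski's inequality and (i). The other claims follow from $\on{\bar F}=\on F$ and $2|\ip F{F'}|\le\|F\|_F^2+\|F'\|_F^2$.

(iii) We have $\E|\ip{F_m}{F'_{m'}}|^p\le\sum_{a,b}\E|\ip{F_a}{F_b'}|^p$. Use (i) and $(n+1)^{1/p}\le C$.

(iv) Positive semidefinite matrices have nonnegative inner products, so
\[
2\{\ip S{S'}\pm\ip M{M'}\}=\ip{S+M}{S'\pm M'}+\ip{S-M}{S'\mp M'}\ge0 .
\]
Hence $\on M\le\on S$. The same argument gives $\on{\dg M}\le\on{\dg S}$. Now use (ii).

(v) Put $F^\sharp=\sum_i\epsilon_iU_i$ with independent uniform signs. For fixed $M$, Lemma~\ref{lem:mart} and Jensen's inequality over the signs give
\[
\|\ip{F-\E F}M\|_{L^p}\le Cp^{3/2}\|\ip{F^\sharp}M\|_{L^p}.
\]
Applying this conditionally to each argument in turn gives $\on{F-\E F}^2\le Cp^3\on{F^\sharp}^2$. Lemma~\ref{lem:ineq}(iii) finishes the proof.
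\end{proof}

\subsection{Overlaps of resolvents and spectral truncations}

Step 1 of the next proof transfers to the random resolvent the argument by which Ajanki et al. (2019) bound the solution of the quadratic vector equation in $L^2$.

\begin{lemma}\label{lem:res}
Let $H$ be real symmetric, with deterministic diagonal in $[-1,1]$ and independent entries above the diagonal. Suppose $|H_{ij}-\E H_{ij}|\le1$ and $\|\E h_i\|\le b$ for all $i,j$. Put $\eta_0=C_0p^4(1+b)$, where $C_0$ is a large absolute constant. If $\eta=\im z\ge\eta_0$ and $\omega=1+\sqrt n/|z|$, then $R=(H-z)^{-1}$ satisfies
\[
\on{\dg R}\le C\omega,\qquad\on{\off R}\le C\omega\,\eta_0/\eta .
\]
\end{lemma}

\begin{proof}
Constants $C$ in this proof do not depend on $C_0$. Call an event \emph{typical} if it fails with probability at most $Cn^3e^{-p^2}$. The indicator of its complement then has $L^p$ norm at most $Cn^{-2}$.

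Put $w_i=h_i-\E h_i$ and $\beta=b+Cp$. By Hoeffding's inequality, for any complex vector $g$ independent of $h_i$,
\begin{equation}\label{eq:hoeff}
|w_i^\top g|\le\beta\|g\|\quad\text{and}\quad|h_i^\top g|\le\beta\|g\|
\end{equation}
outside an event of probability $4e^{-p^2}$. We will apply this to at most $Cn^3$ vectors.

\textbf{Step 1: The diagonal.} Put $v_{ij}=\Var H_{ij}\le1$ and
\[
\theta_i=\eta+\sum_jv_{ij}\im R_{jj}\ge\eta,\qquad\gamma_i=R_{ii}^{-1}+z+\sum_jv_{ij}R_{jj}.
\]
We first show that, on a typical event, $|\gamma_i|\le\theta_i/4$ for all $i$.

Fix $i$, condition on $M=R^{(i)}$, and write $w=w_i$. Setting the $j$th coordinate of $w$ to zero changes $w^\top Mw$ by at most $2|(Mw)_j|+|((\dg M)w)_j|$. Lemmas~\ref{lem:mart} and~\ref{lem:ineq}(iv) with $r=p^2$, followed by Markov's inequality, show that typically
\[
\Big|w^\top Mw-\sum_jv_{ij}M_{jj}\Big|\le Cp^4\Big\{\Big(\sum_jv_{ij}\|Me_j\|^2\Big)^{1/2}+\frac1\eta\Big\}.
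\]
Lemma~\ref{lem:schur} gives $\sum_j|R_{jj}-M_{jj}|\le1/\eta$. Since $\theta_i\ge\eta\ge1$,
\[
\sum_jv_{ij}\|Me_j\|^2=\frac1\eta\sum_jv_{ij}\im M_{jj}\le\frac{\theta_i-\eta+1/\eta}\eta\le\frac{\theta_i^2}{\eta^2}.
\]
Also, $|h_i^\top Mh_i-w^\top Mw|\le3\beta^2/\eta$ by \eqref{eq:hoeff} with $g=M\E h_i$. The formula for $R_{ii}^{-1}$ now yields
\[
|\gamma_i|\le C(p^4/\eta+\beta^2/\eta^2)\,\theta_i\le\theta_i/4
\]
when $C_0$ is large.

Taking imaginary parts in the definition of $\gamma_i$ gives $\im R_{ii}/|R_{ii}|^2\ge3\theta_i/4$. With $a_i=\im R_{ii}/|R_{ii}|\in(0,1]$, this reads $|R_{ii}|\theta_i\le4a_i/3$. The symmetric nonnegative matrix $J_{ij}=|R_{ii}|v_{ij}|R_{jj}|$ therefore satisfies
\[
(Ja)_i\le|R_{ii}|\theta_i\le4a_i/3 .
\]
By the Schur test, $\|J\|\le4/3$. Multiplying the definition of $\gamma_i$ by $R_{ii}$ gives $|z||R_{ii}|\le4/3+(J\one)_i$. Hence $\sum_i|R_{ii}|^2\le8n/|z|^2$ on the typical event. This sum never exceeds $n$, so
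\begin{equation}\label{eq:diag}
\on{\dg R}^2\le\Big\|\sum_i|R_{ii}|^2\Big\|_{L^p}\le C\omega^2 .
\end{equation}

\textbf{Step 2: The mean of the off-diagonal part.} Column $i$ of $\off R$ is $-R_{ii}R^{(i)}h_i$. For a fixed unit vector $g$ we have $\E|h_i^\top g|^2\le1+b^2$. The Cauchy--Schwarz inequality therefore gives
\[
\|\E(R_{ii}h_i\mid R^{(i)})\|^2\le(1+b^2)\,\E(|R_{ii}|^2\mid R^{(i)}).
\]
Using $\|R^{(i)}\|\le1/\eta$, summing over $i$ and applying \eqref{eq:diag}, we obtain
\begin{equation}\label{eq:mean}
\|\E\off R\|_F\le C\beta\omega/\eta .
\end{equation}

\textbf{Step 3: The fluctuation.} We use Lemma~\ref{lem:norm}(v) with $\xi_i=(H_{ij})_{j<i}$ and $U_i=\off(R-R^{(i)})=R_{ii}\off(f_if_i^\top)$. Define
\[
\Sigma^2=\sum_{i,j}|\ip{U_i}{U_j'}|^2,\qquad\Theta=\|R'^*R\|_F,\qquad\Xi^2=\sum_k\|Re_k\|^2\|R'e_k\|^2 .
\]
For a pair $(i,j)$, let $c=c^{ij}$ be the vector with entries $c_k=f_i(k)\overline{f_j'(k)}$. Then
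\[
\ip{U_i}{U_j'}=R_{ii}\overline{R'_{jj}}\sum_{k\ne l}c_kc_l .
\]
Since $Re_i=R_{ii}f_i$ and $R$ is symmetric,
\begin{equation}\label{eq:sums}
\sum_{i,j}|R_{ii}R_{jj}'|^2|\one^\top c^{ij}|^2=\Theta^2,\qquad\sum_{i,j}|R_{ii}R_{jj}'|^2\|c^{ij}\|^2=\Xi^2 .
\end{equation}
Put $\hat c=c$ if $i\ne j$. If $i=j$, then $c_i=1$, and we put $\hat c=c-e_i$. In both cases
\begin{equation}\label{eq:cc}
\Big|\sum_{k\ne l}c_kc_l\Big|\le(|\one^\top\hat c|+\|\hat c\|)(|\one^\top c|+\|c\|).
\end{equation}
Indeed, for $i\ne j$ the sum equals $(\one^\top c)^2-\sum c_k^2$. For $i=j$ it equals $(\one^\top\hat c)(1+\one^\top c)-\sum\hat c_k^2$, and $\|c\|\ge1$.

We bound the first factor in \eqref{eq:cc} uniformly in $(i,j)$. Write $M=R^{(i)}$ and $N=R'^{(j)}$, so that
\[
\one^\top\hat c=-(Mh_i)_j-\overline{(Nh_j')_i}+h_j'^\top N^*Mh_i .
\]
Apply \eqref{eq:hoeff} to the coordinates of $Mh_i$, $Nh_j'$ and $N^*Mh_i$, and to the product of $h_j'$ with $N^*Mh_i$. On a typical event,
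\begin{align*}
|\one^\top\hat c|&\le2\beta/\eta+\beta^2\|N^*M\|_F\le2\beta/\eta+\beta^2(\Theta+2\eta^{-2}),\\
\|\hat c\|&\le2\beta/\eta+\beta^2\Big(\sum_k\|Me_k\|^2\|Ne_k\|^2\Big)^{1/2}\le2\beta/\eta+\beta^2(\Xi+2\eta^{-2}).
\end{align*}
The second inequality in each line holds because $\|M-R\|_F$, $\|N-R'\|_F$ and the spectral norms of all four resolvents are at most $1/\eta$. As $\beta\le\eta$, equations \eqref{eq:sums} and \eqref{eq:cc} give, on that event,
\[
\Sigma\le\{\beta^2(\Theta+\Xi)+8\beta/\eta\}(\Theta+\Xi)\le C\beta^2(\Theta^2+\Xi^2+\eta^{-2}).
\]
Off that event we use $\Sigma\le n/\eta^2$.

\textbf{Step 4: Closing the inequality.} The Ward identity gives $\eta^2\Theta^2=\ip{\im R}{\im R'}$ and $\eta^2\Xi^2=\ip{\dg\im R}{\dg\im R'}$. By Lemma~\ref{lem:norm}(ii) and \eqref{eq:diag},
\[
\|\Sigma\|_{L^p}\le C\beta^2\eta^{-2}(\on{\off R}^2+\omega^2).
\]
Together with \eqref{eq:mean} and Lemma~\ref{lem:norm}(v), this gives
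\[
\on{\off R}^2\le Cp^4\beta^2\eta^{-2}(\on{\off R}^2+\omega^2).
\]
For large $C_0$ we have $Cp^4\beta^2\le\eta_0^2/2$. Moving the first term on the right to the left proves the lemma.
\end{proof}

Define the truncation with clipped eigenvalues by
\[
N_A=\sum_{j\le d}\min(s_j,\sigma)\,u_ju_j^\top ,
\]
and define $N_B$ from $B$ in the same way. The next bound does not depend on $d$.

\begin{lemma}\label{lem:key}
Conditionally on the latent positions, for all $1\le d\le n$ and $k\ge1$,
\[
\on{\off N_A}^2\le Cp^{12}\{n+\Delta\lambda_{k+1}(P)+k\sigma^2\}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Removing the leading signal.} Let $V$ be the rank-$k$ spectral truncation of $P$, and let $T=P-V$. Both are positive semidefinite, so $0\le V_{ii}\le1$ and
\[
\|Te_i\|^2\le\|T\|T_{ii}\le\rho\lambda_{k+1}(P).
\]
Thus Lemma~\ref{lem:res} applies to $H=A-V$ with $b^2=\rho\lambda_{k+1}(P)$. The resolvent $R_A(z)=(A-z)^{-1}$ differs from that of $H$ by a matrix of rank at most $k$ and spectral norm at most $2/\eta$. For $\eta\ge\eta_0$ and $|\re z|\ge t>0$, it follows that
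\begin{equation}\label{eq:RA}
\on{\off R_A(z)}\le C\Lambda_t/\eta,\qquad\on{\dg R_A(z)}\le C\Lambda_t/\eta_0,
\end{equation}
where $\Lambda_t=\eta_0(1+\sqrt n/t)+\sqrt k$.

\textbf{Step 2: Spectral projections.} Let $\Pi_t$ be the projection onto the span of those $u_j$ with $j\le d$ and $s_j>t$. We claim that
\begin{equation}\label{eq:proj}
\on{\off\Pi_t}\le Cp\Lambda_t\qquad\text{for }t\ge\eta_0 .
\end{equation}
We may assume $t\le n$, since otherwise $\Pi_t=0$. Define
\[
\chi(u)=\frac2\pi\Big\{\int_{\eta_0}^{n^2}\frac{u\,d\eta}{u^2+\eta^2}+\frac{\eta_0u}{u^2+\eta_0^2}\Big\}.
\]
The integral equals $\arctan(u/\eta_0)-\arctan(u/n^2)$. The function $\arctan v+v/(1+v^2)$ has derivative $2/(1+v^2)^2$ and limits $\pm\pi/2$. Hence, for $|u|\le2n$,
\begin{equation}\label{eq:chi}
|\chi(u)-\operatorname{sgn}u|\le\frac{C\eta_0^2}{u^2+\eta_0^2}+\frac Cn .
\end{equation}
For integers $m\in[t,n]$, put
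\begin{align*}
F_m&=I+\tfrac12\{\chi(A-mI)-\chi(A+mI)\},\\
S_m&=\eta_0\im R_A(m+\ii\eta_0)+\eta_0\im R_A(-m+\ii\eta_0)+I/n .
\end{align*}
The function $u/(u^2+\eta^2)$ applied to $A\mp mI$ is $\re R_A(\pm m+\ii\eta)$. So \eqref{eq:RA} gives
\[
\on{\off F_m}\le Cp\Lambda_t,\qquad\on{\off S_m}+\on{\dg S_m}\le C\Lambda_t .
\]

If $\Pi_t$ has rank $r\ge1$, choose the random index $m=\lceil s_r\rceil\in[t,n]$. If $\Pi_t=0$, choose $m=0$ and set $F_0=S_0=0$. We check that
\[
-CS_m\preceq\Pi_t-F_m\preceq CS_m .
\]
Suppose $r\ge1$. All three matrices are diagonal in the basis $(u_j)$. If $|s_j-m|>1$, the $j$th eigenvalue of $\Pi_t$ is $1\{s_j>m\}$, and \eqref{eq:chi} applies. If $|s_j-m|\le1$, the $j$th eigenvalue of $S_m$ is at least $1/2$, while that of $\Pi_t-F_m$ is bounded. Lemma~\ref{lem:norm}(iii) and (iv) now give \eqref{eq:proj}.

\textbf{Step 3: Integration.} We have $N_A=\int_0^\sigma\Pi_t\,dt$. Use $\on{\off\Pi_t}\le\sqrt n$ for $t<\eta_0$, and \eqref{eq:proj} otherwise. Since $\sigma\le C\sqrt n$,
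\[
\on{\off N_A}\le C(p^2\eta_0\sqrt n+p\sigma\sqrt k).
\]
Finally, $n\eta_0^2\le Cp^8\{n+\Delta\lambda_{k+1}(P)\}$.
\end{proof}

\subsection{Decomposition of the error}

We record three facts about centering. For symmetric $M$, the matrix $\off M-\cU M$ has zero diagonal and off-diagonal entries $a_i+a_j$, where $\|a\|\le C\|(\off M)\one\|/n$. Therefore
\begin{equation}\label{eq:cent1}
\|\off M-\cU M\|_F\le Cn^{-1/2}\|(\off M)\one\|\le C\|M\|,\qquad\|\cU M\|\le C\|M\| .
\end{equation}
Since $\cU$ is an orthogonal projection, this implies
\begin{equation}\label{eq:cent2}
|\ip{\cU M}{\cU N}-\ip{\off M}{\off N}|\le Cn^{-1/2}\|M\|\,\|(\off N)\one\|\le C\|M\|\|N\| .
\end{equation}
Similarly, $\widetilde M-\cU M$ has off-diagonal entries $a_i+a_j$ with $\|a\|\le Cn^{-1/2}\|\dg M\|$, and it is orthogonal to $\mathcal S$. Thus
\begin{equation}\label{eq:cent3}
|\ip{\widetilde M}{\widetilde N}-\ip{\cU M}{\cU N}|\le C\|\dg M\|\,\|\dg N\| .
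\end{equation}

We also need a standard comparison of sample and population eigenvalues (Shawe-Taylor et al., 2005). Project $\Phi$ onto the top $k$ eigenvectors of $\E(\Phi\otimes\Phi)$ and onto their orthogonal complement. This writes $P$ as a sum of two positive semidefinite matrices. The first has rank at most $k$, and the second has expected trace $\Delta\sum_{j>k}\lambda_j(K)$. Hence
\begin{equation}\label{eq:eig}
\E\sum_{j>k}\lambda_j(P)\le\Delta\sum_{j>k}\lambda_j(K),\qquad\E\{\lambda_{d+1}(P)+\lambda_{d+1}(Q)\}\le2\Delta\tau(d).
\end{equation}
The second bound follows from the first, and its analogue for $Q$, with $k=\lfloor d/2\rfloor$.

Put $D_A=\hat K-P$, $Z_A=D_A-N_A$ and $\mu_A=\sigma+\lambda_{d+1}(P)$. Define $D_B,Z_B,\mu_B$ in the same way, and let $\mu=\mu_A+\mu_B$, which is nonincreasing in $d$.

\begin{lemma}\label{lem:dec}
On $\Omega$, the following and their analogues for $B$ hold for all $d$ and all $k\ge0$:
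\begin{gather}
\|\hat K-A\|\le2\mu_A,\qquad\|(\hat K-A)P\|\le4\mu_A^2,\qquad\|D_A\|\le3\mu_A,\label{eq:op}\\
\tr\hat K\le\Delta+d\sigma,\qquad\|\dg\hat K\|\le2\sigma,\qquad\|Z_A\|_*\le8k\mu_A+2\sum_{j>k}\lambda_j(P).\label{eq:nuc}
\end{gather}
Moreover,
\begin{equation}\label{eq:dec}
n(n-3)(\gCov_{n,d}-\rho^2\hCov_n)=\ip{\cU D_A}Q+\ip P{\cU D_B}+\ip{\off N_A}{\off N_B}+\mathcal R,
\end{equation}
where $|\mathcal R|\le C\mu(\|Z_A\|_*+\|Z_B\|_*)+C\sigma^2$.
\end{lemma}

\begin{proof}
On $\Omega$ we have $A\succeq-\sigma I$ and $s_j\le\lambda_j(P)+\sigma$. The matrix $\hat K-A$ annihilates $u_j$ unless $j>d$ or the corresponding eigenvalue of $A$ is negative. In those two cases $s_j\le\mu_A$. Thus $\|\hat K-A\|\le2\mu_A$ and $\|(\hat K-A)A\|\le2\mu_A^2$, which imply \eqref{eq:op}.

The trace bound follows by summing the bounds on $s_j$. The diagonal bound follows from $0\preceq\hat K\preceq A+2\sigma I$ and $A_{ii}=0$.

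The matrix $\hat K-N_A$ is positive semidefinite, with $j$th eigenvalue at most $\lambda_j(P)$. So $Z_A=(\hat K-N_A)-P$ is a matrix of rank at most $2k$ plus a matrix of nuclear norm at most $2\sum_{j>k}\lambda_j(P)$. The latter quantity bounds the sum of the singular values of $Z_A$ after the first $2k$. Each of the first $2k$ is at most $\|Z_A\|\le4\mu_A$. This proves \eqref{eq:nuc}.

For \eqref{eq:dec}, apply \eqref{eq:cent3} to $\hat K$ and $\hat L$, and expand $\ip{\cU(P+D_A)}{\cU(Q+D_B)}$. The quadratic term is
\[
\ip{\cU D_A}{\cU D_B}=\ip{\cU N_A}{\cU N_B}+\ip{Z_A}{\cU D_B}+\ip{\cU N_A}{Z_B}.
\]
Apply \eqref{eq:cent2} to the first term. Bound the other two by \eqref{eq:cent1} and $|\ip MN|\le\|M\|_*\|N\|$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main} and of the upper bounds in Theorem~\ref{thm:sparse}]
Use Lemma~\ref{lem:dec} with $k=0$, together with \eqref{eq:cent1} and $\|P\|_*,\|Q\|_*\le\Delta$. On $\Omega$,
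\[
|\rho^{-2}\gCov_{n,d}-\hCov_n|\le C\Big\{\frac\mu\Delta+\delta^2+\frac{|\ip{\off N_A}{\off N_B}|}{\Delta^2}\Big\}.
\]
By \eqref{eq:eig}, $\E\max_{d\ge d_0}\mu/\Delta\le C\{\delta+\tau(d_0)\}$. By Lemma~\ref{lem:U}(ii), $\E|\hCov_n-\gCov|\le Cn^{-1/2}\le C\delta$. Since $\|\hat K\|_F,\|\hat L\|_F\le n$, we always have $|\gCov_{n,d}|\le C$. Hence the complement of $\Omega$ contributes at most $C\rho^{-2}n^{-3}\le C/n$ to the expected maximum.

For any conditional joint law, $|\ip{\off N_A}{\off N_B}|\le\|N_A\|_F\|N_B\|_F\le d\sigma^2$. This proves the first bound of Theorem~\ref{thm:sparse}.

Under Assumption~\ref{as:ci}, condition on the positions and apply Lemmas~\ref{lem:norm}(i) and~\ref{lem:key}. Taking the maximum over $d$ costs a factor $n^{1/p}\le C$ in $L^p$. Averaging over the positions and using \eqref{eq:eig}, we get for every $k\ge1$
\begin{equation}\label{eq:cross}
\E\max_{1\le d\le n}|\ip{\off N_A}{\off N_B}|\le Cp^{12}\{n+\Delta^2\tau(k)+k\sigma^2\}.
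\end{equation}
This proves the second bound. Theorem~\ref{thm:main} is the case $\rho=1$, in which $\delta\asymp n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bounds and the sufficiency of $d_n\to\infty$ follow from Theorem~\ref{thm:main}. We prove each term of the lower bounds separately. The models in Steps 1 and 2 satisfy Assumption~\ref{as:ci}.

\textbf{Step 1: The term $n^{-1/2}$.} We use Le Cam's two-point method, as Kalinke and Szab\'o (2024) do for HSIC with observed data. Let $x,y$ be uniform signs with $\E xy=r$, and let both kernels be $(1+x)(1+x')/4$. Their only nonzero eigenvalue is $1/2$, and $\gCov=r^2/16$.

Compare $r=1/2+1/(10\sqrt n)$ with $r=1/2$. The $\chi^2$ divergence for one latent pair is $4/(300n)$. The laws of the $n$ latent pairs, and hence the laws of the graphs, are therefore within total variation distance $1/2$. The two values of $\gCov$ differ by at least $cn^{-1/2}$. This gives the lower bound for every estimator.

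\textbf{Step 2: The term $d^{-\alpha}$.} Put $\varepsilon=(d+1)^{-\alpha}/34$. By Step 1 we may assume $\varepsilon\ge C_1n^{-1/2}$ for a large constant $C_1$, which implies $d\le\sqrt n$. Let $x=(a,y)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$, and set
\[
K(x,x')=\varepsilon(1+yy')+32\varepsilon d\,1\{a=a'\},\qquad L(y,y')=(1+y)(1+y')/4 .
\]
Then $0\le K\le1$, and $T_K$ has rank $d+1$ and norm $33\varepsilon$. So the model lies in $\mathcal P_\alpha^{\rm ci}$. Its graph covariance is $\varepsilon/4$.

Let $\mathbf y=(y_i)$. Let $n_a$ be the size of block $a$, and $Y_a$ the sum of the signs in that block. We have $\E\sum_an_aY_a^2=\E\sum_an_a^2\le2n^2/d$. By the Markov and Chernoff inequalities, for large $n$ the following hold together with probability at least $1/2$:
\[
\Omega,\qquad|\one^\top\mathbf y|\le4\sqrt n,\qquad\sum_an_aY_a^2\le32n^2/d,\qquad\min_an_a\ge3n/(4d).
\]
On this event,
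\[
\|A\mathbf y\|\le\varepsilon n^{3/2}+C\varepsilon n\sqrt d+\sigma\sqrt n\le2\varepsilon n^{3/2},\qquad s_d\ge\lambda_d(P)-\sigma\ge24\varepsilon n-\sigma\ge16\varepsilon n .
\]
Therefore $\mathbf y^\top\hat K\mathbf y\le\|A\mathbf y\|^2/s_d\le\varepsilon n^2/4$.

The matrix $Q$ has rank one, so $\|D_B\|\le3\sigma$. Also $\tr\hat K\le Cn$ and $\cU Q=\cU(\mathbf y\mathbf y^\top)/4$. By \eqref{eq:cent1}--\eqref{eq:cent3},
\[
n(n-3)\gCov_{n,d}\le\tfrac14\ip{\cU\hat K}{\cU(\mathbf y\mathbf y^\top)}+Cn^{3/2}\le\tfrac14\mathbf y^\top\hat K\mathbf y+Cn^{3/2}.
\]
For large $C_1$ and $n$, this gives $\gCov_{n,d}\le\varepsilon/8$. The error is thus at least $\varepsilon/8$ with probability at least $1/2$.

This model does not depend on $n$. It therefore also shows that consistency fails if $d_n=d$ along a subsequence.

\textbf{Step 3: The term $d/n$.} Take $K=L\equiv1/2$ and $B=A$, so that $\gCov=0$. By Step 1 we may assume that $d$ exceeds a large constant. The matrix $W=A-P$ has entries $\pm1/2$.

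Work on $\Omega$ with $n$ large, so that $Au_1=s_1u_1$ and $s_2\le\sigma$. Put $M=\hat K-s_1u_1u_1^\top$ and $Y=P-s_1u_1u_1^\top$. Then $\|M\|\le\sigma$, and $Y$ has rank at most two and norm at most $2\sigma$. Since $\cU P=0$, \eqref{eq:cent1} gives
\[
\|\cU\hat K\|_F=\|\cU M-\cU Y\|_F\ge\|\off M\|_F-C\sqrt n .
\]
The matrix $M$ commutes with $A$ and annihilates $u_1$. Hence the commutator $[W,M]=-[Y,M]$ has Frobenius norm at most $Cn$. With $\bar m=\tr M/n$,
\[
\|[W,\dg M]\|_F^2=\tfrac14\sum_{i,j}(M_{ii}-M_{jj})^2=\tfrac n2\|\dg M-\bar mI\|_F^2 .
\]
Since $\|[W,\off M]\|_F\le2\sigma\|\off M\|_F$, we conclude that
\[
\|M-\bar mI\|_F\le C\sqrt n+C\|\off M\|_F .
\]

By Wigner's semicircle law, with probability tending to one at least $cn$ of the $s_j$ exceed $\sqrt n/2$, and at least $cn$ are below $\sqrt n/4$. Then $M$ has at least $\min(d,cn)-1$ eigenvalues in each of these two ranges, so $\|M-\bar mI\|_F^2\ge cnd$. As $d$ is large, the preceding bounds give $n(n-3)\gCov_{n,d}\ge\|\cU\hat K\|_F^2\ge cnd$.
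\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
All stochastic orders below are uniform over $d_0\le d\le d_1$.

\textbf{Step 1: Reduction to the linear terms.} By \eqref{eq:eig}, $\mu=O_P(\sqrt n)$. Taking $k=\lfloor n^{1/4}\rfloor$ in \eqref{eq:nuc} and \eqref{eq:eig} gives $\|Z_A\|_*+\|Z_B\|_*=o_P(n)$. Hence $\mathcal R=o_P(n^{3/2})$ in \eqref{eq:dec}. The term $\ip{\off N_A}{\off N_B}$ is also $o_P(n^{3/2})$, by \eqref{eq:cross} in case (a) and by the bound $d_1\sigma^2$ in case (b). Moreover, \eqref{eq:nuc} gives
\begin{equation}\label{eq:bias}
b_n(d)\le C(n^{-1/2}+d/n)\quad\text{on }\Omega .
\end{equation}
By symmetry between the graphs, \eqref{eq:expansion} will follow from
\begin{equation}\label{eq:lin}
\ip{\cU D_A}Q=-\sum_i\hat K_{ii}m_L(x_i)+o_P(n^{3/2}).
\end{equation}
Write $D=D_A$, $\psi_i=\Psi^\circ(y_i)$ and $Q^\circ_{ij}=\ip{\psi_i}{\psi_j}$. Then $\cU Q=\cU Q^\circ$ and $\E\|(\off Q^\circ)\one\|^2\le Cn^2$. By \eqref{eq:cent2},
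\[
\ip{\cU D}Q=\sum_{i\ne j}D_{ij}\ip{\psi_i}{\psi_j}+O_P(n).
\]

\textbf{Step 2: Conditioning on the first graph.} Put $g(x)=\E\{\Psi^\circ(y)\mid x\}$ and
\[
X_d=\sum_{i\ne j}D_{ij}\{\ip{\psi_i}{\psi_j}-\ip{g(x_i)}{g(x_j)}\}.
\]
Condition on $A$ and $x_1,\dots,x_n$. By Assumption~\ref{as:model}, the $\psi_i$ are then independent with means $g(x_i)$, so $X_d$ has mean zero. Replacing $\psi_i$ by $g(x_i)$ changes $X_d$ by at most $C\|\sum_{j\ne i}D_{ij}\psi_j\|$. The squares of these bounds sum to at most $Cn\|D\|^2$. By Lemma~\ref{lem:mart}, the conditional $L^4$ norm of $X_d$ is at most $C\sqrt n\|D\|$. Taking the maximum over $d$ costs a factor $n^{1/4}$, so $X_d=O_P(n^{5/4})$.

Let $g_l$ be the $l$th coordinate of $g$, and let $q_l=(g_l(x_i))_{i\le n}$. Then
\[
\sum_{i\ne j}D_{ij}\ip{g(x_i)}{g(x_j)}=\sum_lq_l^\top Dq_l-\sum_i\hat K_{ii}m_L(x_i)+O(n).
\]

\textbf{Step 3: Use of injectivity.} It remains to show that $\sum_lq_l^\top Dq_l=o_P(n^{3/2})$. The terms with $l>l_0$ total at most $\|D\|\sum_{l>l_0}\|q_l\|^2$. Here $n^{-1}\E\sum_{l>l_0}\|q_l\|^2=\sum_{l>l_0}\E g_l(x)^2$, which tends to zero as $l_0\to\infty$. It therefore suffices to treat a single $q=q_l$.

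Given the positions, $q^\top(A-P)q$ has mean $O(n)$ and variance $O(n^2)$, so it is $O_P(n)$. Since $T_K$ is self-adjoint and injective, its range is dense. Given $\epsilon>0$, choose a bounded function $v$ with $\|g_l-T_Kv\|_{L^2(F_X)}\le\epsilon$, and put $\mathbf v=(v(x_i))$. Then
\[
n^{-1}\E\|q-P\mathbf v/n\|^2\le2\epsilon^2+O(1/n).
\]
By \eqref{eq:op}, on $\Omega$,
\[
|q^\top(\hat K-A)q|\le\|q\|\{2\mu\|q-P\mathbf v/n\|+4\mu^2\|\mathbf v\|/n\}.
\]
As $\|q\|\le2\sqrt n$, the first term is $\epsilon\,O_P(n^{3/2})$, with asymptotic bounds not depending on $\epsilon$. The second is $O_P(n)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:lin}. The normal limit follows from \eqref{eq:expansion}, \eqref{eq:bias} and Lemma~\ref{lem:U}(ii).

\textbf{Step 4: A model with nonvanishing bias.} Let $x,y$ be uniform signs with $\E xy=1/2$, let both kernels be $(2+xx')/4$, and let Assumption~\ref{as:ci} hold. The operators are injective with rank two, and $m_K=m_L\equiv1/16$. Every entry of $W=A-P$ has modulus at least $1/4$. On $\Omega$, for large $n$,
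\[
\tr\hat K\ge\frac dn\|A\|_*\ge\frac dn\Big(\frac{\|W\|_F^2}\sigma-\tr P\Big)\ge cd\sqrt n .
\]
Hence $b_n(d)\ge cd/n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}]
Take $K=L\equiv1/\Delta$ under Assumption~\ref{as:ci}. Then $A$ and $B$ are independent Erd\H os--R\'enyi graphs with edge probability $1/n$, and $\gCov=0$.

Call $j\le n/4$ \emph{good} for a graph if each of the nodes $2j-1$ and $2j$ lies on an isolated edge whose other endpoint exceeds $n/2$. The normalized indicator of these four nodes is an eigenvector with eigenvalue one. Different good indices give disjoint supports. Our rule lists these vectors first among the eigenvectors of absolute eigenvalue one.

Let $Y_A$ be the projection onto these vectors and $g_A$ their number. Put $F_A=\sum_{s_j>1}s_ju_ju_j^\top$ and $d_A=g_A+\#\{j:s_j>1\}$. Use the same notation for $B$, and let $g$ be the number of indices that are good for both graphs.

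For large $n$, each index is good with probability bounded below. Changing one edge changes each of $g,d_A,d_B$ by $O(1)$; for the eigenvalue counts this is interlacing. By the Efron--Stein inequality, their variances are $O(n)$. Thus $g_A,g_B\ge g\ge cn$ with probability tending to one, and $d_A-d_B=O_P(\sqrt n)$.

Take $d=d_A$. Then $\hat K=F_A+Y_A$. With probability tending to one, $\hat L$ differs from $F_B+Y_B$ by $|d_A-d_B|$ spectral terms with weights at most one. Since $\|\hat K\|_F=O_P(\sqrt n)$, this difference contributes $O_P(n^{3/4})$ to $\ip{\cU\hat K}{\cU\hat L}$.

The laws of $F_A$ and $F_B$ are invariant under relabeling, and $F_A,F_B,Y_A,Y_B$ have expected squared Frobenius norms at most $n$. By Lemma~\ref{lem:U}(iii), the three inner products involving $F_A$ or $F_B$ are $O_P(1)$. Finally, $Y_A$ and $Y_B$ have nonnegative entries, so $\ip{\off Y_A}{\off Y_B}\ge g/8$.

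By \eqref{eq:cent2}, \eqref{eq:cent3} and \eqref{eq:nuc}, it follows that $n(n-3)\gCov_{n,d}\ge cn$ with probability tending to one. Dividing by $\rho^2n(n-3)$ completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Ajanki, O., L. Erd\H os and T. Kr\"uger (2017). Universality for general Wigner-type matrices. \emph{Probability Theory and Related Fields} 169, 667--727.
\item Ajanki, O., L. Erd\H os and T. Kr\"uger (2019). Quadratic vector equations on complex upper half-plane. \emph{Memoirs of the American Mathematical Society} 261.
\item Au, B., G. C\'ebron, A. Dahlqvist, F. Gabriel and C. Male (2021). Freeness over the diagonal for large random matrices. \emph{Annals of Probability} 49, 157--179.
\item Bigot, J. and C. Male (2021). Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile. \emph{Information and Inference} 10. arXiv:1907.07753.
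\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Burkholder, D. L. (1991). Explorations in martingale theory and its applications. \emph{Lecture Notes in Mathematics} 1464, 1--66.
\item Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics} 43, 177--214.
\item Fishkind, D. E., D. L. Sussman, M. Tang, J. T. Vogelstein and C. E. Priebe (2013). Consistent adjacency-spectral partitioning for the stochastic block model when the model parameters are unknown. \emph{SIAM Journal on Matrix Analysis and Applications} 34, 23--39.
\item Gretton, A., O. Bousquet, A. Smola and B. Sch\"olkopf (2005). Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Algorithmic Learning Theory}, 63--77.
\item Hoff, P. D., A. E. Raftery and M. S. Handcock (2002). Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association} 97, 1090--1098.
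\item Kalinke, F. and Z. Szab\'o (2024). The minimax rate of HSIC estimation for translation-invariant kernels. \emph{Advances in Neural Information Processing Systems} 37.
\item Lee, Y., C. Shen, C. E. Priebe and J. T. Vogelstein (2019). Network dependence testing via diffusion maps and distance-based correlations. \emph{Biometrika} 106, 857--873.
\item Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics} 43, 215--237.
\item Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. \emph{Cancer Research} 27, 209--220.
\item Shawe-Taylor, J., C. K. I. Williams, N. Cristianini and J. Kandola (2005). On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. \emph{IEEE Transactions on Information Theory} 51, 2510--2522.
\item Shlyakhtenko, D. (1996). Random Gaussian band matrices and freeness with amalgamation. \emph{International Mathematics Research Notices} 1996, 1013--1025.
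\item Song, L., A. Smola, A. Gretton, J. Bedo and K. Borgwardt (2012). Feature selection via dependence maximization. \emph{Journal of Machine Learning Research} 13, 1393--1434.
\item Sz\'ekely, G. J. and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. \emph{Annals of Statistics} 42, 2382--2412.
\item Taing, R. and K. Levin (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
\item Tang, M., D. L. Sussman and C. E. Priebe (2013). Universally consistent vertex classification for latent positions graphs. \emph{Annals of Statistics} 41, 1406--1430.
\item Wen, X. and Z. Szab\'o (2026). Joint independence testing for latent position random graphs. arXiv:2610.34544.
\item Wen, X., J. Wang and L. Zhu (2023). RKHS-based latent position random graph correlation. arXiv:2303.10690.
\item Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. \emph{International Conference on Machine Learning}, 5433--5442.
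\end{list}

\end{document}
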